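\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title[GMM for mmfOU at an Arbitrary Step]{Estimation of multi-mixed Fractional Ornstein--Uhlenbeck Processes from $2n+5$ Moments at an Arbitrary Step}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
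Consider the stationary Ornstein--Uhlenbeck process driven by a sum of $n$ independent fractional Brownian motions. We prove that its variogram at any $2n+5$ lags determines all $2n+1$ parameters, with no restriction on the drift, the Hurst indices or the sampling step. The generalized method of moments estimator is therefore strongly consistent and asymptotically normal at every step. It estimates the drift at the rate $N^{-1/2}$ uniformly, even when components merge or vanish. For $n\ge2$ the number $2n+5$ cannot be lowered: some sets of $2n+4$ lags, and all sets of $2n+3$ lags, fail to determine the drift.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}\label{sect:introduction}

The equation
\begin{equation}\label{eq:Langevin}
\d U_t=-\lambda U_t\,\d t+\d X_t,\qquad\lambda>0,
\end{equation}
goes back to Langevin's description \cite{Langevin} of a particle suspended in a fluid. For Brownian $X$ its stationary solution was studied by Uhlenbeck and Ornstein \cite{UO} and by Doob \cite{Doob}. Cheridito, Kawaguchi and Maejima \cite{CKM} took for $X$ a fractional Brownian motion (fBm) $B^H$, and Almani and Sottinen \cite{AS23} took a sum of independent fBm's. For $X=\sum_{k=1}^n\sigma_kB^{H_k}$ the stationary solution of \eqref{eq:Langevin} is the multi-mixed fractional Ornstein--Uhlenbeck (mmfOU) process
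\[
U_t=\sum_{k=1}^n\sigma_k\int_{-\infty}^t\e^{-\lambda(t-s)}\,\d B^{H_k}_s .
\]
The problem is to estimate its $2n+1$ parameters from $U_0,U_\alpha,\dots,U_{N\alpha}$, where the step $\alpha>0$ is fixed.

Barboza and Viens \cite{BV} adapted Hansen's generalized method of moments (GMM) \cite{Hansen} to stationary Gaussian processes. Their theory requires that the chosen moments determine the parameter. For $n=1$ they treated this condition for small $\alpha$ and under an upper bound on $\lambda$. Haress and Hu \cite{HH}, also for $n=1$, allowed any step, but assumed that their three moment equations have a unique solution; see the discussion in \cite{HR}. The closest work to the present one is that of Almani and Sottinen \cite{AS24}. For general $n$ they state consistency and asymptotic normality of the GMM estimator provided that
\begin{equation}\label{eq:old}
\alpha\text{ is sufficiently small}\quad\text{and}\quad\lambda<\exp\big(\Psi(2H_{\inf}+1)\big),
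\end{equation}
where $\Psi$ is the digamma function and $H_{\inf}$ is a lower bound for the Hurst indices.

Related models have been treated by other methods. Without mean reversion, Ralchenko and Yakovliev \cite{RY} estimate a sum of two fBm's. Al-Harby and Mliki \cite{AM} use maximum likelihood for any number of equally weighted components with indices above $1/2$, and observe that the information degenerates when the indices cluster. Exact maximum likelihood for $n=1$ is covered by \cite{TYZ}, and high-frequency observations of mixed models by \cite{MP,CSZ}. We know of no earlier bound on the number of moments that identify the mmfOU process at a given step.

We show that four moments beyond the number of parameters remove both conditions in \eqref{eq:old}. Any $2n+5$ values of the variogram, or of the autocovariance, determine the parameters, and the inverse satisfies a Lipschitz estimate that remains valid when components merge or vanish (Theorem~\ref{thm:ident}). This gives the conclusions of \cite{AS24} for every $\alpha$ and $\lambda$, together with uniform risk bounds for which $n$ need only be an upper bound on the number of components (Theorems~\ref{thm:cons} and~\ref{thm:normal}). For small $\alpha$ we obtain the same conclusions from $2n+1$ moments, again without the bound on $\lambda$ in \eqref{eq:old}. The theorems of \cite{AS24} are not used.

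For $n\ge2$, Theorem~\ref{thm:sharp} shows that $2n+5$ is the least $M$ such that every set of $M$ variogram lags identifies the model, and that no set of $2n+3$ lags does. We do not decide whether some special set of $2n+4$ lags, such as the consecutive one, is sufficient.

The proof counts the critical points of the difference of two autocovariances. A differential operator turns this difference into a sum of $4n$ powers, so Descartes' rule of signs would call for about $4n$ lags. However, the exponents come in pairs at distance $2$. Lemma~\ref{lmm:fold} is a rule of signs for such sums, and it halves the count.

Section~\ref{sect:estimation} sets up the estimator. Identification and consistency are proved in Section~\ref{sect:consistency}, and the rates and the limit law in Section~\ref{sect:normality}. Section~\ref{sect:sharp} contains the lower bounds on the number of lags.

\section{Generalized Method of Moments Estimation}\label{sect:estimation}

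Let $\cP\subset\R^{2n+1}$ be the set of all $\theta=(\lambda;H_1,\dots,H_n;\sigma_1,\dots,\sigma_n)'$ with
\[
\lambda>0,\qquad 0<H_1\le\dots\le H_n<1,\qquad\sigma_k\ge0,\qquad\textstyle\sum_k\sigma_k>0 .
\]
Call $\theta$ \emph{regular} if the $H_k$ are distinct and all $\sigma_k$ are positive. The law of $U$ depends only on $\lambda$ and on the measure $\nu=\sum_k\sigma_k^2\delta_{H_k}$. We therefore compare two parameters by
\[
d(\theta,\tilde\theta)=|\lambda-\tilde\lambda|+\sum_{j=0}^{2n-1}\Big|\int H^j\,(\nu-\tilde\nu)(\d H)\Big| .
\]
Since $\nu-\tilde\nu$ has at most $2n$ atoms, $d(\theta,\tilde\theta)=0$ if and only if $\lambda=\tilde\lambda$ and $\nu=\tilde\nu$. If one of the parameters is regular, this means $\theta=\tilde\theta$.

Put $\omega(H)=\Gamma(1+2H)\sin(\pi H)/\pi$. The spectral density of $U$ is
\[
f_\theta(x)=\frac12\int\omega(H)\frac{|x|^{1-2H}}{x^2+\lambda^2}\,\nu(\d H),
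\]
and its autocovariance is $\rho_\theta=\int\rho_{\lambda,H}\,\nu(\d H)$, where for $t\ge0$
\begin{align}
\rho_{\lambda,H}(t)&=\omega(H)\int_0^\infty\cos(tx)\frac{x^{1-2H}}{x^2+\lambda^2}\,\d x\notag\\
&=\frac{\Gamma(2H+1)}2\bigg(\frac{\cosh\lambda t}{\lambda^{2H}}-\sum_{j\ge0}\frac{\lambda^{2j}t^{2H+2j}}{\Gamma(2H+2j+1)}\bigg).\label{eq:series}
\end{align}
See \cite{CKM,AS23}; the series is the expansion of formula (9) in \cite{AS24}. The variogram is
\[
v_\theta(t)=\E[(U_t-U_0)^2]=2\big(\rho_\theta(0)-\rho_\theta(t)\big).
\]

We need one more representation. For $t>0$ and $-1<\beta<2$ let
\begin{equation}\label{eq:R}
R_{\lambda,\beta}(t)=\int_0^\infty\cos(tx)\frac{\lambda^2x^\beta}{x^2+\lambda^2}\,\d x
=\operatorname{Re}\int_0^{\e^{\ii\pi/4}\infty}\e^{\ii tx}\frac{\lambda^2x^\beta}{x^2+\lambda^2}\,\d x,
\end{equation}
so that $\rho_{\lambda,H}=\omega(H)\lambda^{-2}R_{\lambda,1-2H}$. The first integral is improper when $\beta\ge1$, and the rotation of the contour is justified by Jordan's lemma. On the ray we have $|\e^{\ii tx}|=\e^{-t|x|/\sqrt2}$ and $|x^2+\lambda^2|\ge\lambda^2$. Hence we may differentiate under the integral sign in all variables, and $R_{\lambda,\beta}(t)$ and all its derivatives tend to $0$ as $t\to\infty$. With $D=\d/\d t$ we get
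\begin{equation}\label{eq:E}
(1-\lambda^{-2}D^2)R_{\lambda,\beta}(t)=E_\beta(t):=-\Gamma(1+\beta)\sin(\pi\beta/2)\,t^{-1-\beta}.
\end{equation}

The moments are built from filters, as in \cite{BV,AS24}.

\begin{dfn}
A vector $(a_0,\dots,a_J)$ is a \emph{filter of order} $l\ge1$ if $\sum_qa_qq^r$ vanishes for $r=0,\dots,l-1$ but not for $r=l$. Its \emph{gain} is $p(x)=|\sum_qa_q\e^{\ii qx}|^2$. A family of filters \emph{resolves $M$ lags} if the linear span of its gains contains $1-\cos(k_ix)$ for some integers $0<k_1<\dots<k_M$.
\end{dfn}

The increments $U_t-U_{t-k_i\alpha}$, $i\le M$, resolve $M$ lags. Any $L$ filters with $J=L$ and orders $1,\dots,L$, such as the finite differences used in \cite{AS24}, resolve the lags $1,\dots,L$. Indeed, their gains vanish at $0$ to the distinct orders $2,4,\dots,2L$, so they form a basis of the cosine polynomials of degree at most $L$ that vanish at $0$.

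Fix $L$ filters $(a^\ell_0,\dots,a^\ell_J)$ of positive orders, with gains $p_\ell$, and put
\[
\varphi_\ell(t)=\sum_{q=0}^Ja^\ell_qU_{t-q\alpha},\qquad
V_\ell(\theta)=\E_\theta[\varphi_\ell(t)^2]=\int_\R p_\ell(\alpha x)f_\theta(x)\,\d x .
\]
If the lag $k$ is resolved, then $v_\theta(k\alpha)$ is a fixed linear function of $\bV(\theta)=(V_1(\theta),\dots,V_L(\theta))'$. Let $\Theta\subset\cP$ be any compact set containing the true value $\theta_0$, and let $A$ be a symmetric positive definite matrix. The GMM estimator is any measurable choice of
\begin{equation}\label{eq:estimator}
\hat\theta_N\in\arg\min_{\theta\in\Theta}\hat\bg_N(\theta)'A\,\hat\bg_N(\theta),
\end{equation}
where
\[
\hat\bg_N(\theta)=\frac1{N-J+1}\sum_{i=J}^N\big(\varphi_1(i\alpha)^2,\dots,\varphi_L(i\alpha)^2\big)'-\bV(\theta).
\]

\section{Consistency}\label{sect:consistency}

Zeros are counted without multiplicity. We use two classical facts; see \cite[Part V]{PS} and \cite{Karlin}.
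\begin{itemize}
\item[(D)] For distinct real $z_j$, a nontrivial linear combination of the functions $y^{z_j}\log^iy$, $0\le i<m_j$, has fewer than $\sum_jm_j$ zeros in $(0,\infty)$. Also, $\det(y_i^{x_j})>0$ if $0<y_1<\dots<y_k$ and $x_1<\dots<x_k$.
\item[(L)] Let $P\not\equiv0$ be continuous on $(0,\infty)$, and let $\int_0^\infty\e^{-ty}P(y)\,\d y$ converge absolutely for $t>0$. Then this transform has at most as many zeros in $(0,\infty)$ as $P$ has sign changes.
\end{itemize}
The sign changes of a sequence are counted after deleting its zero terms. For \emph{cyclic} sign changes the terms, or the terms in one period, are placed on a circle. The zero sequence has no sign changes.

The proof of the next lemma combines two old ideas: the factorization of a disconjugate operator into first-order factors (see \cite{Karlin}), and the cyclic variation-diminishing property (see \cite{SW}).

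\begin{lmm}\label{lmm:fold}
Let $x_1<\dots<x_m<x_1+2$, let $\mu>0$, and let
\[
P(y)=\sum_{j=1}^m(p_j+q_jy^2)\,y^{x_j}\not\equiv0 .
\]
If $(p_j+\mu^2q_j)_{j=1}^m$ has $S$ cyclic sign changes, then $P$ has at most $m+S$ zeros in $(0,\infty)$.
\end{lmm}

\begin{proof}
After rescaling $y$ we may take $\mu=1$. Let $y_1<\dots<y_Z$ be the zeros. By (D), $Z<2m$, and we may assume $Z>m$. Extend the exponents to all $j\in\Z$ by $x_{j+m}=x_j+2$. This sequence is increasing. Put $u_i(j)=y_i^{x_j}$. The sequence $b=(p_1,\dots,p_m,q_1,\dots,q_m)$, extended by zero outside $\{1,\dots,2m\}$, is orthogonal to $u_1,\dots,u_Z$.

For $k=1,\dots,Z$ define recursively
\[
w_k=\cL_{k-1}\cdots\cL_1u_k,\qquad s_k(j)=\frac{w_k(j+1)}{w_k(j)},\qquad\cL_kg(j)=g(j+1)-s_k(j)g(j).
\]
We check by induction that $w_k>0$ and that $s_k$ has period $m$. The difference operator $\cL_{k-1}\cdots\cL_1$ has order $k-1$ and leading coefficient $1$, and it annihilates $u_1,\dots,u_{k-1}$. Let $W_k(j)=\det(u_i(j+r-1))_{i,r=1}^k$ and $W_0=1$. A column operation gives $W_k=w_kW_{k-1}$, so $w_k>0$ by (D). The same operator commutes with the shift by $m$, and $u_k(j+m)=y_k^2u_k(j)$. Hence $w_k(j+m)=y_k^2w_k(j)$, and $s_k$ is periodic.

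The adjoint $\cL_k^*g(j)=g(j-1)-s_k(j)g(j)$ maps the sequences supported in $\{1,\dots,r\}$ injectively into those supported in $\{1,\dots,r+1\}$. So $\cL_1^*\cdots\cL_Z^*$ maps the sequences supported in $\{1,\dots,2m-Z\}$ injectively into the sequences supported in $\{1,\dots,2m\}$ and orthogonal to $u_1,\dots,u_Z$. By (D), both spaces have dimension $2m-Z$. Therefore
\[
b=\cL_1^*\cdots\cL_Z^*\,g_0
\]
for some $g_0\ne0$ supported in $\{1,\dots,2m-Z\}$.

For any sequence $g$ and any $i<i'$, the sum below telescopes:
\[
\sum_{i<j\le i'}w_k(j)\,\cL_k^*g(j)=w_k(i+1)g(i)-w_k(i'+1)g(i').
\]
Thus, if $g(i)\ge0\ge g(i')$ and these are not both zero, then $\cL_k^*g$ is positive somewhere in $(i,i']$. The same holds with the signs reversed. Applying this between successive indices at which $g$ alternates, we obtain two rules.
\begin{itemize}
\item[(a)] If $g$ has period $m$, then $\cL_k^*g$ has at least as many cyclic sign changes as $g$.
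\item[(b)] If $g\neq0$ has finite support, then $\cL_k^*g$ has at least one more sign change than $g$. Here we also use an index on each side of the support.
\end{itemize}

By (b), the sequence $g_1=\cL_{m+1}^*\cdots\cL_Z^*g_0$ has at least $Z-m$ sign changes. It is supported in $\{1,\dots,m\}$, so its periodization $\sum_{r\in\Z}g_1(\cdot+rm)$ has at least $Z-m$ cyclic sign changes. Periodization commutes with each $\cL_k^*$, because $s_k$ is periodic. By (a), the periodization of $b=\cL_1^*\cdots\cL_m^*g_1$ also has at least $Z-m$ cyclic sign changes. This periodization is $(p_j+q_j)_j$, and so $S\ge Z-m$.
\end{proof}

To compare two drifts $\lambda,\mu>0$, put
\[
\tau_{\lambda,\mu,H}(t)=\omega(H)\int_0^\infty\cos(tx)\frac{x^{1-2H}}{(x^2+\lambda^2)(x^2+\mu^2)}\,\d x .
\]
Then $\rho_{\lambda,H}-\rho_{\mu,H}=(\mu^2-\lambda^2)\tau_{\lambda,\mu,H}$, and the contour can be rotated as in \eqref{eq:R}. We write $[\eta_1,\dots,\eta_j]$ for the divided difference in the variable $H$ at the nodes $\eta_1,\dots,\eta_j$, with derivatives at repeated nodes.

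\begin{lmm}\label{lmm:zeros}
Let $\lambda,\mu>0$ and $\eta_1,\dots,\eta_m\in(0,1)$, where coincidences are allowed. Let $\tilde\nu\ne0$ be a finite positive measure on $\{\eta_1,\dots,\eta_m\}$. For $b=(b_0,\dots,b_m)\in\R^{m+1}$ put
\begin{equation}\label{eq:h}
T=\sum_{j=1}^mb_j[\eta_1,\dots,\eta_j],\qquad
h(t)=T\rho_{\lambda,H}(t)+b_0\int\tau_{\lambda,\mu,H}(t)\,\tilde\nu(\d H).
\end{equation}
If $b\ne0$, then $h'$ has at most $m+4$ zeros in $(0,\infty)$.
\end{lmm}

\begin{proof}
Let $k_H(y)=\omega(H)\cos(\pi H)\,y^{2-2H}$. Its Laplace transform is $\omega(H)E_{1-2H}'$. Since $(\lambda^2-D^2)\tau_{\lambda,\mu,H}=\rho_{\mu,H}$, equation \eqref{eq:E} gives
\begin{equation}\label{eq:Laplace}
(\lambda^2-D^2)(\mu^2-D^2)h'(t)=\int_0^\infty\e^{-ty}P(y)\,\d y,
\end{equation}
where
\[
P(y)=(\mu^2-y^2)\,Tk_H(y)+b_0\int k_H(y)\,\tilde\nu(\d H).
\]

Suppose first that $P\not\equiv0$. If the nodes are distinct, then $P$ has the form in Lemma~\ref{lmm:fold}, the exponents being the numbers $2-2\eta_j\in(0,2)$. The term of the sequence $(p_j+\mu^2q_j)$ that belongs to the node $\eta$ is
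\[
b_0\,\omega(\eta)\cos(\pi\eta)\,\tilde\nu(\{\eta\}).
\]
As $\tilde\nu$ is positive, this can change sign only where $\eta$ passes $1/2$. Hence $S\le2$, and $P$ has at most $m+2$ sign changes. If some nodes are repeated, keep one copy of each in place and move the other copies slightly. The resulting functions converge pointwise to $P$, so $P$ again has at most $m+2$ sign changes. By (L), the function \eqref{eq:Laplace} has at most $m+2$ zeros.

Now let $g$ be smooth, with at least $Z$ zeros in $(0,\infty)$. Rolle's theorem for $\e^{\lambda t}g$ shows that $(\lambda+D)g$ has at least $Z-1$ zeros. If $g$ vanishes at infinity, Rolle's theorem for $\e^{-\lambda t}g$ shows that $(\lambda-D)g$ has at least $Z$ zeros. Apply $\lambda-D$, $\mu-D$, $\lambda+D$ and $\mu+D$ to $h'$, in this order. At most two zeros are lost, so $h'$ has at most $m+4$ zeros.

Suppose next that $P\equiv0$. The function $y^2Tk_H(y)$ is a combination of terms $y^z\log^iy$ with $z\in(2,4)$, while the rest of $P$ has $z\in(0,2)$. By (D), $Tk_H\equiv0$, and then $b_0\int k_H\,\d\tilde\nu\equiv0$. The second identity says that $b_0\tilde\nu$ is a multiple of $\delta_{1/2}$. To use the first, let $i\ge0$ be the highest order of derivative that $T$ involves at a node $\eta$. If $\eta\ne1/2$, then $Tk_H$ contains $y^{2-2\eta}\log^iy$ with a nonzero coefficient. If $\eta=1/2$ and $i\ge1$, it contains $y\log^{i-1}y$ with a nonzero coefficient, because the zero of $\cos(\pi H)$ is simple. So $T$ is a multiple of evaluation at $1/2$.

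The functionals $[\eta_1,\dots,\eta_j]$ are linearly independent and $b\neq0$. Hence $h$ is a nontrivial combination of $\rho_{\lambda,1/2}(t)=\e^{-\lambda t}/(2\lambda)$ and $\tau_{\lambda,\mu,1/2}$. These two functions form a basis of the kernel of $(D+\lambda)(D+\mu)$, also when $\lambda=\mu$. Thus $h'$ is a nonzero element of this kernel, and it has at most one zero.
\end{proof}

In the next proof, moments and Newton interpolation are used to handle colliding atoms. This device is borrowed from the theory of finite mixtures; see Wu and Yang \cite{WY}.

\begin{thm}\label{thm:ident}
Let $n\ge1$, and let $\Theta\subset\cP$ be compact.
\begin{itemize}
\item[(i)] For any $0<t_1<\dots<t_{2n+5}$ there is a constant $C$ such that
\begin{equation}\label{eq:stable}
d(\theta,\tilde\theta)\le C\max_i|v_\theta(t_i)-v_{\tilde\theta}(t_i)|\qquad\text{for all }\theta,\tilde\theta\in\Theta .
\end{equation}
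In particular, the values $v_\theta(t_i)$ determine $\lambda$ and $\nu$ on the whole of $\cP$. The same is true with $\rho$ in place of $v$, and then $t_1=0$ is allowed.
\item[(ii)] For any $0<k_1<\dots<k_{2n+1}$ there is $\alpha_0>0$ such that, for each $\alpha\le\alpha_0$, inequality \eqref{eq:stable} holds for the $2n+1$ lags $t_i=k_i\alpha$, with $C$ depending on $\alpha$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\theta,\tilde\theta\in\Theta$, put $\mu=\tilde\lambda$ and $m=2n$, and take
\[
(\eta_1,\dots,\eta_m)=(H_1,\dots,H_n,\tilde H_1,\dots,\tilde H_n).
\]
Let $\pi_j(H)=\prod_{i<j}(H-\eta_i)$. By Newton's formula, $g(\eta)=\sum_{j=1}^m\pi_j(\eta)[\eta_1,\dots,\eta_j]g$ for every smooth $g$ and every node $\eta$. Hence $\rho_\theta-\rho_{\tilde\theta}$ is the function $h$ of \eqref{eq:h} with
\[
b_0=\mu^2-\lambda^2,\qquad b_j=\int\pi_j\,\d(\nu-\tilde\nu).
\]
The monomials $1,\dots,H^{m-1}$ are combinations of the $\pi_j$ with bounded coefficients, and $\lambda+\mu$ is bounded below. So $d(\theta,\tilde\theta)\le C\|b\|$.

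Now let $b$ range freely over $\R^{m+1}$. The linear map $b\mapsto(h(t_i)-h(0))_i$ depends continuously on $(\theta,\tilde\theta)\in\Theta^2$. If it is injective for every pair, then its least singular value is bounded below by compactness, and \eqref{eq:stable} follows. It remains to prove this injectivity.

(i) The function $h$ is continuous on $[0,\infty)$. If $h(0)=h(t_1)=\dots=h(t_{m+5})$, then $h'$ has $m+5$ positive zeros, so $b=0$ by Lemma~\ref{lmm:zeros}. For $\rho$ we use the map $b\mapsto(h(t_i))_i$. If $h$ vanishes at $m+5$ points of $[0,\infty)$, then $h'$ again has $m+5$ positive zeros, because $h$ vanishes at infinity. Identification on $\cP$ follows by taking $\Theta=\{\theta,\tilde\theta\}$.

(ii) Choose $\delta>0$ so that all Hurst indices in $\Theta$ lie in $[\delta,1-\delta]$. Let $\|b\|=1$. The series \eqref{eq:series} may be differentiated in $\lambda$ and $H$, and $-\tau_{\lambda,\mu,H}$ is its divided difference in $\lambda^2$. So, uniformly on $\Theta^2$,
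\[
h(t)-h(0)=-\tfrac12Tt^{2H}+ct^2+O(t^{2+\delta})\quad(t\to0),\qquad c=\sum_{j=0}^mc_jb_j .
\]
The $c_j$ are bounded. Also $|c_0|$ is bounded below, since the coefficient $\frac14\Gamma(2H+1)\lambda^{2-2H}$ of $t^2$ in \eqref{eq:series} has a positive derivative in $\lambda$.

Suppose that $h(k_i\alpha)=h(0)$ for all $i$. By the Leibniz rule, the functional $T_\alpha g=T(\alpha^{2H}g)$ has the form $\sum_jb_j^\alpha[\eta_1,\dots,\eta_j]$, and
\[
-\tfrac12T_\alpha k_i^{2H}+c\alpha^2k_i^2=O(\alpha^{2+\delta}),\qquad i=1,\dots,m+1 .
\]
By (D) and compactness, this linear system in $(b_1^\alpha,\dots,b_m^\alpha,c\alpha^2)$ has a uniformly bounded inverse. Thus $b_j^\alpha=O(\alpha^{2+\delta})$ and $c=O(\alpha^\delta)$. We have $Tg=T_\alpha(\alpha^{-2H}g)$, and the divided differences of $\alpha^{-2H}$ are $O(\alpha^{-2})$. Therefore $b_1,\dots,b_m$ are $O(\alpha^\delta)$, and then so is $b_0$. For small $\alpha$ this contradicts $\|b\|=1$.
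\end{proof}

The statistical results hold under the following assumption.
\begin{itemize}
\item[(A)] Either the filters resolve $2n+5$ lags and $\alpha>0$ is arbitrary, or they resolve $2n+1$ lags and $\alpha\le\alpha_0$, with $\alpha_0$ as in Theorem~\ref{thm:ident}(ii).
\end{itemize}

\begin{thm}\label{thm:cons}
Assume \textup{(A)}. There is a constant $C$, independent of $N$ and of $\theta_0\in\Theta$, such that
\begin{equation}\label{eq:basic}
d(\hat\theta_N,\theta_0)\le C\|\hat\bg_N(\theta_0)\|\overset{a.s.}{\longrightarrow}0 .
\end{equation}
If $\theta_0$ is regular, then $\|\hat\theta_N-\theta_0\|\le C_{\theta_0}\,d(\hat\theta_N,\theta_0)$ for a constant $C_{\theta_0}$, and so $\hat\theta_N\to\theta_0$ almost surely.
\end{thm}

\begin{proof}
In the norm defined by $A$, the minimizing property \eqref{eq:estimator} gives
\[
\|\bV(\hat\theta_N)-\bV(\theta_0)\|_A=\|\hat\bg_N(\theta_0)-\hat\bg_N(\hat\theta_N)\|_A\le2\|\hat\bg_N(\theta_0)\|_A .
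\]
The variogram at the resolved lags is a linear function of $\bV$, so Theorem~\ref{thm:ident} gives the inequality in \eqref{eq:basic}. A stationary Gaussian sequence with a spectral density is ergodic, which gives the convergence.

At a regular $\theta_0$, the Jacobian of the moments $\sum_k\sigma_k^2H_k^j$, $0\le j<2n$, with respect to the $H_k$ and $\sigma_k$ is a confluent Vandermonde matrix up to nonzero column factors. It is invertible, so $\|\theta-\theta_0\|\le C_{\theta_0}d(\theta,\theta_0)$ in an open neighbourhood of $\theta_0$. On the rest of $\Theta$, the continuous function $d(\cdot,\theta_0)$ has a positive minimum.
\end{proof}

\begin{rem}
Suppose that the Hurst indices of $\tilde\theta$ all lie in $(0,\frac12]$, or all lie in $[\frac12,1)$. Then $S=0$ in the proof of Lemma~\ref{lmm:zeros}, and any $2n+3$ lags distinguish $(\tilde\lambda,\tilde\nu)$ from every other pair $(\lambda,\nu)$ in the model.
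\end{rem}

\section{Asymptotic Normality}\label{sect:normality}

Define the $L\times L$ matrix $\Lambda$ by
\[
\Lambda_{ij}=2\sum_{k\in\Z}r_{ij}(k)^2,\qquad r_{ij}(k)=\sum_{q,q'=0}^Ja^i_qa^j_{q'}\,\rho_{\theta_0}\big(\alpha|k+q-q'|\big).
\]
The next lemma is a uniform form of estimates in \cite[Section 2.2]{BV}. We include the standard proof.

\begin{lmm}\label{lmm:clt}
For every $p\ge2$ we have $\sup_{\theta_0\in\Theta}\E_{\theta_0}\|\hat\bg_N(\theta_0)\|^p=O(N^{-p/2})$. Moreover, $\sqrt N\,\hat\bg_N(\theta_0)\overset{d}{\to}\mathcal N(0,\Lambda)$.
\end{lmm}

\begin{proof}
On $[-\pi,\pi]$ the sequence $(U_{k\alpha})$ has the spectral density
\[
\bar f_{\theta_0}(x)=\frac1\alpha\sum_{k\in\Z}f_{\theta_0}\Big(\frac{x+2\pi k}\alpha\Big)\le\frac C{|x|},
\]
uniformly on $\Theta$. Since $p_\ell(x)\le Cx^2$, the spectral and cross-spectral densities of the filtered sequences are uniformly bounded. So the $r_{ij}$ are square summable, and the covariance matrix of the vector $(\varphi_\ell(i\alpha))_{\ell\le L,\,J\le i\le N}$ has uniformly bounded operator norm. For a unit vector $w\in\R^L$, diagonalization gives
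\[
(N-J+1)\,w'\hat\bg_N(\theta_0)\overset{d}{=}\sum_{j\le LN}e_j(Z_j^2-1),\qquad|e_j|\le C,
\]
with independent standard normal $Z_j$. The Marcinkiewicz--Zygmund inequality gives the moment bound. We have $\operatorname{Cov}(\varphi_i(0)^2,\varphi_j(k\alpha)^2)=2r_{ij}(k)^2$, so the variance of the sum is $N(w'\Lambda w+o(1))$. Lyapunov's theorem applies if $w'\Lambda w>0$, and otherwise the normalized sum tends to $0$ in $L^2$. The Cram\'er--Wold device completes the proof.
\end{proof}

\begin{thm}\label{thm:normal}
Under \textup{(A)}, the estimator \eqref{eq:estimator} has the following properties.
\begin{itemize}
\item[(i)] $\sup_{\theta_0\in\Theta}\E_{\theta_0}[d(\hat\theta_N,\theta_0)^p]=O(N^{-p/2})$ for every $p\ge2$. For each regular $\theta_0$, also $\E_{\theta_0}\|\hat\theta_N-\theta_0\|^p=O(N^{-p/2})$.
\item[(ii)] $N^cd(\hat\theta_N,\theta_0)\to0$ almost surely for every $c<\frac12$. For regular $\theta_0$, also $N^c\|\hat\theta_N-\theta_0\|\to0$ almost surely.
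\item[(iii)] If $\theta_0$ is an interior point of $\Theta$ in $\R^{2n+1}$, then $G=-\nabla\bV(\theta_0)$ has rank $2n+1$, and
\[
\sqrt N(\hat\theta_N-\theta_0)\overset{d}{\longrightarrow}\mathcal N(0,\mathcal C\Lambda\mathcal C'),\qquad\mathcal C=(G'AG)^{-1}G'A .
\]
\end{itemize}
\end{thm}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:cons} and Lemma~\ref{lmm:clt}. Part (ii) follows from (i) with $p(\frac12-c)>1$, by Markov's inequality and the Borel--Cantelli lemma.

An interior point is regular. By \eqref{eq:stable} and the proof of Theorem~\ref{thm:cons}, $\|\theta-\theta_0\|\le C\|\bV(\theta)-\bV(\theta_0)\|$ near $\theta_0$, so $G$ has full column rank. Almost surely, for large $N$ the point $\hat\theta_N$ is interior and $\nabla\bV(\hat\theta_N)'A\hat\bg_N(\hat\theta_N)=0$. Since $\bV$ is smooth,
\[
\hat\bg_N(\hat\theta_N)=\hat\bg_N(\theta_0)+(G+o(1))(\hat\theta_N-\theta_0).
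\]
Hence $\hat\theta_N-\theta_0=-(\mathcal C+o(1))\hat\bg_N(\theta_0)$, and Lemma~\ref{lmm:clt} gives (iii).
\end{proof}

\begin{rem}
The set $\Theta$ may contain parameters with equal Hurst indices or zero weights. So the bound $\sup_{\Theta}\E_{\theta_0}|\hat\lambda_N-\lambda_0|^2=O(N^{-1})$ in (i) needs no separation between the components, and it holds when the true number of components is smaller than $n$.
\end{rem}

\section{Sharpness}\label{sect:sharp}

Let $n\ge2$. The autocovariances of the regular parameters are exactly the functions $\sum_{i=1}^nc_iR_{\lambda,\beta_i}$ with $c_i>0$ and distinct $\beta_i\in(-1,1)$. From \eqref{eq:R} we have
\begin{equation}\label{eq:exact}
\begin{gathered}
R_{\lambda,\beta}(t)=\lambda^{1+\beta}R_{1,\beta}(\lambda t),\qquad R_{\lambda,0}(t)=\frac\pi2\lambda\e^{-\lambda t},\\
R_{\lambda,\beta}(0)=\frac{\pi\lambda^{1+\beta}}{2\cos(\pi\beta/2)}\quad(|\beta|<1).
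\end{gathered}
\end{equation}
In particular, this class of functions is invariant under rescaling of time. Inserting
\[
\frac{\lambda^2}{x^2+\lambda^2}=1-\frac{x^2}{\lambda^2}+\frac{x^4}{\lambda^2(x^2+\lambda^2)}
\]
in the integral along the ray gives
\begin{equation}\label{eq:large}
R_{\lambda,\beta}(t)=E_\beta(t)+\lambda^{-2}E_\beta''(t)+O(\lambda^{-4}),\qquad\lambda\to\infty .
\end{equation}
This holds locally uniformly in $t>0$ and $\beta\in(-1,2)$, also after differentiation in $\beta$.

We shall compare two models with large, different drifts. We first describe the limiting shape of the difference of their autocovariances. Fix $0<\zeta_2<\dots<\zeta_n=1$ and put
\[
\Phi_\xi=\Phi^1+\sum_{i=2}^n\big(E''_{\zeta_i}+a_iE_{\zeta_i}+b_i\,\p_\beta E_{\zeta_i}\big),
\]
where $\Phi^1$ and an integer $q$ are chosen in one of two ways:
\begin{align*}
\text{(I)}\quad&q=2n+1,&\Phi^1(s)&=2\gamma s^{-3}+a_1s^{-1};\\
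\text{(II)}\quad&q=2n+2,&\Phi^1(s)&=\gamma E''_{-1/2}(s)+a_1E_{-1/2}(s)+b_1\,\p_\beta E_{-1/2}(s).
\end{align*}
In both cases $\xi\in\R^{q-1}$ is the vector of the coefficients $\gamma,a_i,b_i$.

\begin{lmm}\label{lmm:tail}
Let $0<s_1<\dots<s_q$. The affine map
\[
\xi\mapsto u=\big(\Phi_\xi(s_j)-\Phi_\xi(s_q)\big)_{j<q}
\]
is a bijection of $\R^{q-1}$. When $u=0$, we have $\gamma>0$, $b_n>0$, and $\Phi_\xi(s)<\Phi_\xi(s_q)$ for $0<s<s_1$.
\end{lmm}

\begin{proof}
The function $F=\sum_{i\ge2}E''_{\zeta_i}$ is a sum of powers $s^z$ with $z<-3$ and negative coefficients. Let $\cD=s\,\d/\d s$. The map $(\xi,c)\mapsto\Phi_\xi-F+c$ is a linear isomorphism from $\R^q$ onto the kernel of $\prod_{j=1}^q(z_j-\cD)$, where
\[
z_1\in\{-3,-\tfrac52\},\qquad z_2=z_3=-2<z_4\le\dots\le z_q=0
\]
are the exponents that occur, with multiplicity. So the bijectivity follows from (D).

Let $u=0$ and $Y=\Phi_\xi-\Phi_\xi(s_q)$. Then $Y$ vanishes at $s_1,\dots,s_q$. By Rolle's theorem, each factor $z_j-\cD$ lowers the number of zeros by at most one. Any product of these factors maps $F$ to a negative function. In particular $\prod_j(z_j-\cD)Y<0$, so $Y$ has no further zeros. Since $F$ dominates near $0$, we get $Y<0$ on $(0,s_1)$.

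If one factor is omitted from the product, the image of $Y$ must have a zero. Omit $z_1-\cD$. The image is a negative function plus a positive multiple of $\gamma s^{z_1}$, so $\gamma>0$. Now omit $z_2-\cD$ instead. The coefficient of $s^{-2}\log s$ in $Y$ is $b_n$, and the image is a negative function plus
\[
b_n\,(-2-z_1)\prod_{j\ge4}(z_j+2)\;s^{-2}.
\]
So $b_n>0$.
\end{proof}

We use the Poincar\'e--Miranda theorem \cite{Miranda}: a continuous map from a closed box in $\R^k$ to $\R^k$ has a zero if, for each $j$, its $j$th component is positive on one of the two faces orthogonal to the $j$th axis and negative on the other. By compactness, these conditions survive uniformly small perturbations of the map.

\begin{thm}\label{thm:sharp}
Let $n\ge2$. For each of the following sets of lags there are regular $\theta,\tilde\theta\in\cP$ with $\lambda\ne\tilde\lambda$ whose variograms agree at all these lags:
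\begin{itemize}
\item[(i)] any set of $2n+3$ positive lags;
\item[(ii)] the $2n+4$ lags $\alpha,\ k\alpha,\ K\alpha,\ 2K\alpha,\dots,(2n+2)K\alpha$, where $\alpha>0$ is arbitrary, $k\ge2$ is a suitable fixed integer, and $K$ is any sufficiently large integer.
\end{itemize}
\end{thm}

\begin{proof}
We use case (I) for (i) and case (II) for (ii), with points $s_j$ specified below. By Lemma~\ref{lmm:tail}, $\xi$ is a function of $u$. Let $u$ range over a cube $[-\delta,\delta]^{q-1}$ on which $\gamma>0$ and $b_n>0$. For $0<\lambda<\mu$ and large $K$ put
\[
\varepsilon=\frac{\lambda^{-2}-\mu^{-2}}{K^2},\qquad h=\sum_{i=1}^n\big(c_iR_{K\lambda,\beta_i}-\tilde c_iR_{K\mu,\tilde\beta_i}\big).
\]
Thus the two drifts are $K\lambda$ and $K\mu$. We must make $h$ take the same value at $0$ and at all the lags. For $i\ge2$ let
\[
c_i=1,\qquad\tilde c_i=1-\varepsilon a_i,\qquad\tilde\beta_i=\beta_i-\varepsilon b_i,
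\]
where $\beta_i=\zeta_i$ for $2\le i<n$, and $\beta_n<1$ will tend to $1$ as $K\to\infty$. By \eqref{eq:large}, at a fixed $t>0$ the terms with $i\ge2$ contribute
\begin{equation}\label{eq:contribution}
\varepsilon\big(\Phi_\xi(t)-\Phi^1(t)+o(1)\big)
\end{equation}
to $h(t)$. All limits below are taken as $K\to\infty$ and are uniform on the box of free variables. In both constructions, for large $K$ the weights are positive and the exponents within each model are distinct points of $(-1,1)$. So both parameters are regular.

\smallskip
(i) Write the lags as $t_1<t_2<s_1<\dots<s_q$, and take $\lambda=1$, $\mu=2$. By Lemma~\ref{lmm:tail}, after decreasing $\delta$ there are $z_\pm$ such that
\[
0<z_-<\Phi_\xi(s_q)-\Phi_\xi(t_2)<z_+
\]
on the cube. For $r,p\in[\frac12,2]$ and $z\in[z_-,z_+]$ put $\kappa=\varepsilon z\e^{Kt_2}$, $\tilde\kappa=p\kappa\e^{Kt_1}$, and
\begin{gather*}
c_1=\frac{2\kappa}{\pi K},\qquad\tilde c_1=\frac{\tilde\kappa}{\pi K},\\
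\beta_1=-\frac{2\gamma}{\pi c_1},\qquad\tilde\beta_1=-\frac{2(\gamma-\varepsilon a_1)}{\pi\tilde c_1},\qquad\beta_n=1-\frac{K^2}{r\tilde\kappa}.
\end{gather*}
The numbers $\beta_1$, $\tilde\beta_1$ and $1-\beta_n$ are exponentially small. Since $\p_\beta E_0(t)=-\pi/(2t)$, Taylor's formula at $\beta=0$, together with \eqref{eq:exact} and \eqref{eq:large}, gives for fixed $t>0$
\begin{align*}
c_1R_{K,\beta_1}(t)&=\kappa\e^{-Kt}+\gamma\big(t^{-1}+2K^{-2}t^{-3}\big)+O(K^{-4}),\\
\tilde c_1R_{2K,\tilde\beta_1}(t)&=\tilde\kappa\e^{-2Kt}+(\gamma-\varepsilon a_1)\big(t^{-1}+2(2K)^{-2}t^{-3}\big)+O(K^{-4}).
\end{align*}
Combining this with \eqref{eq:contribution}, we obtain
\[
h(t)=\varepsilon z\e^{-K(t-t_2)}\big(1-p\e^{-K(t-t_1)}\big)+\varepsilon\big(\Phi_\xi(t)+o(1)\big).
\]
At $t=0$, formula \eqref{eq:exact} gives $R_{K,\beta_n}(0)\sim r\tilde\kappa$ and $\tilde c_1R_{2K,\tilde\beta_1}(0)\sim\tilde\kappa$. Since $1-\tilde\beta_n\ge\varepsilon b_n$, the other terms of $h(0)$ are $O(\kappa+K^4)=o(\tilde\kappa)$. With $\bar h=h-h(s_q)$ it follows that
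\begin{gather*}
\frac{\bar h(0)}{\tilde\kappa}\to r-1,\qquad\frac{\bar h(t_1)}{\kappa\e^{-Kt_1}}\to1-p,\\
\frac{\bar h(t_2)}\varepsilon\to z+\Phi_\xi(t_2)-\Phi_\xi(s_q),\qquad\frac{\bar h(s_j)}\varepsilon\to u_j\quad(j<q).
\end{gather*}
The limit satisfies the Poincar\'e--Miranda conditions in the variables $(r,p,z,u)$. For large $K$, all the left-hand sides therefore vanish at a common point. This proves (i).

\smallskip
(ii) After rescaling time, the lags are $1/K$, $k/K$ and $s_j=j$, $1\le j\le q$. Let $\psi(z)=R_{z,1}(1)$, so that $R_{\lambda,1}(t)=t^{-2}\psi(\lambda t)$. Splitting the real integral in \eqref{eq:R} at $x=1$ for small $z$, and using \eqref{eq:large} for large $z$, we find
\begin{align*}
\psi(z)&=z^2\big(\log(1/z)+O(1)\big)&&(z\to0),\\
\psi(z)&=-1-6z^{-2}+O(z^{-4})&&(z\to\infty).
\end{align*}
Choose $0<z_-<z_+$ with $\psi(z_-)>0$ and $\psi(z_+)<-1$. As $k\to\infty$, the map
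\begin{equation}\label{eq:square}
(x,y)\mapsto\big(\psi(y/k)-\psi(x),\ \psi(y)-\psi(kx)\big)
\end{equation}
tends to $(-\psi(x),\psi(y)+1)$ uniformly on $[z_-,z_+]^2$. Fix an integer $k>z_+/z_-$ for which \eqref{eq:square} satisfies the Poincar\'e--Miranda conditions on this square. Put $\mu=x$ and $\lambda=y/k$, so that $\mu/\lambda\ge kz_-/z_+>1$. Then choose $0<r_-<r_+$ such that, for all $(x,y,u)$, the expression $\lambda^2/r-\mu^2/(r+b_n)$ is positive at $r=r_-$ and negative at $r=r_+$. For $r\in[r_-,r_+]$ let
\begin{gather*}
c_1=\gamma,\qquad\tilde c_1=\gamma-\varepsilon a_1,\\
\beta_1=-\tfrac12,\qquad\tilde\beta_1=-\tfrac12-\varepsilon b_1/\gamma,\qquad\beta_n=1-\varepsilon r .
\end{gather*}

By \eqref{eq:large} and \eqref{eq:contribution}, $h(s_j)=\varepsilon(\Phi_\xi(s_j)+o(1))$. For $t\in\{0,1,k\}$ we use $R_{K\lambda,\beta}(t/K)=K^{1+\beta}R_{\lambda,\beta}(t)$. It shows that the terms of $h(t/K)$ with $i<n$ are $o(K^2)$. For the term $i=n$, note that $K^{\beta_n-1}$ and $K^{\tilde\beta_n-1}$ tend to $1$, and that $1-\tilde\beta_n=\varepsilon(r+b_n)$. With $\bar h=h-h(s_q)$ and \eqref{eq:exact}, we get
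\begin{gather*}
\frac{\varepsilon\,\bar h(0)}{K^2}\to\frac{\lambda^2}r-\frac{\mu^2}{r+b_n},\qquad\frac{\bar h(1/K)}{K^2}\to\psi(y/k)-\psi(x),\\
\frac{k^2\,\bar h(k/K)}{K^2}\to\psi(y)-\psi(kx),\qquad\frac{\bar h(s_j)}\varepsilon\to u_j\quad(j<q).
\end{gather*}
The limit satisfies the Poincar\'e--Miranda conditions in the variables $(r,x,y,u)$. This proves (ii).
\end{proof}

\begin{rem}
For the increment filters at the lags of Theorem~\ref{thm:sharp}, the criterion in \eqref{eq:estimator} takes the same value at $\theta$ and $\tilde\theta$ for every sample. The same holds for the finite differences of orders $1,\dots,L$ when $L\le2n+3$, whatever the step. Thus, for $n\ge2$, the least number of successive finite differences that identifies the model is $2n+4$ or $2n+5$. In particular, the threshold $\alpha_0$ in Theorem~\ref{thm:ident}(ii) cannot be chosen independently of $\Theta$.
\end{rem}

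\begin{thebibliography}{99}

\bibitem{AM} A. Al-Harby and E. Mliki, \emph{Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown Hurst indices}, arXiv:2609.16976 (2026).

\bibitem{AS23} H. M. Almani and T. Sottinen, \emph{Multi-mixed fractional Brownian motions and Ornstein--Uhlenbeck processes}, Mod. Stoch. Theory Appl., 10 (2023), pp.~343--366.

\bibitem{AS24} H. M. Almani and T. Sottinen, \emph{Parameter estimation for multi-mixed fractional Ornstein--Uhlenbeck processes by generalized method of moments}, arXiv:2401.05114 (2024).

\bibitem{BV} L. A. Barboza and F. G. Viens, \emph{Parameter estimation of Gaussian stationary processes using the generalized method of moments}, Electron. J. Stat., 11 (2017), pp.~401--439.

\bibitem{CSZ} C. Cai, Y. Shang, and C. Zhang, \emph{Local asymptotic normality for mixed fractional Ornstein--Uhlenbeck process under high-frequency observation}, arXiv:2603.16785 (2026).

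\bibitem{CKM} P. Cheridito, H. Kawaguchi, and M. Maejima, \emph{Fractional Ornstein--Uhlenbeck processes}, Electron. J. Probab., 8 (2003), no.~3.

\bibitem{Doob} J. L. Doob, \emph{The Brownian movement and stochastic equations}, Ann. of Math. (2), 43 (1942), pp.~351--369.

\bibitem{Hansen} L. P. Hansen, \emph{Large sample properties of generalized method of moments estimators}, Econometrica, 50 (1982), pp.~1029--1054.

\bibitem{HH} E. M. Haress and Y. Hu, \emph{Estimation of all parameters in the fractional Ornstein--Uhlenbeck model under discrete observations}, arXiv:2004.05096 (2020).

\bibitem{HR} E. M. Haress and A. Richard, \emph{Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise}, arXiv:2306.16272 (2023).

\bibitem{Karlin} S. Karlin, \emph{Total Positivity, Vol.~I}, Stanford University Press, 1968.

\bibitem{Langevin} P. Langevin, \emph{Sur la th\'eorie du mouvement brownien}, C. R. Acad. Sci. Paris, 146 (1908), pp.~530--533.

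\bibitem{MP} F. Mies and M. Podolskij, \emph{Estimation of mixed fractional stable processes using high-frequency data}, Ann. Statist., 51 (2023), pp.~1946--1964.

\bibitem{Miranda} C. Miranda, \emph{Un'osservazione su un teorema di Brouwer}, Boll. Un. Mat. Ital. (2), 3 (1940), pp.~5--7.

\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \emph{Problems and Theorems in Analysis II}, Springer, 1976.

\bibitem{RY} K. Ralchenko and M. Yakovliev, \emph{Parameter estimation for fractional mixed fractional Brownian motion based on discrete observations}, Mod. Stoch. Theory Appl., 11 (2024), pp.~1--29.

\bibitem{SW} I. J. Schoenberg and A. Whitney, \emph{A theorem on polygons in $n$ dimensions with applications to variation-diminishing and cyclic variation-diminishing linear transformations}, Compositio Math., 9 (1951), pp.~141--160.

\bibitem{TYZ} T. Takabatake, J. Yu, and C. Zhang, \emph{Optimal estimation for general Gaussian processes}, arXiv:2509.04987 (2025).

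\bibitem{UO} G. E. Uhlenbeck and L. S. Ornstein, \emph{On the theory of the Brownian motion}, Phys. Rev., 36 (1930), pp.~823--841.

\bibitem{WY} Y. Wu and P. Yang, \emph{Optimal estimation of Gaussian mixtures via denoised method of moments}, Ann. Statist., 48 (2020), pp.~1981--2007.

\end{thebibliography}

\end{document}
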